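# Jump Sampling Bias Need Not Vanish: Population Minimizers of PINNs for High-Dimensional PIDEs

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine what a physics-informed neural network (PINN) learns when the jump integral of a partial integro-differential equation (PIDE) is replaced by an average of $m$ samples. The loss then contains a variance term of order $1/m$, which suggests that its minimizers approach the solution as $m\to\infty$. We show that this is false for the usual collocation measures. For linear PIDEs with Gaussian jumps, Gaussian or box sampling leaves an error that does not vanish as $m\to\infty$, in every dimension $d$. For pure-jump equations, we identify the limit as $d\to\infty$: for every $m$, the minimizers discard all paths that contain a jump. With Gaussian sampling and a priori bounds on the network, $e^{\Theta(d)}$ jump samples are necessary and sufficient. We also give a sharp tail condition under which the bias vanishes, and a dimension-free $\mathcal O(1/m)$ bound for sampling along paths.

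## 1 Introduction

PIDEs describe expectations of jump-diffusions, and neural networks are among the few tools for solving them globally in high dimension. PINNs [2, 3] do so by minimizing a mean squared residual over random collocation points. The residual contains an integral over jump sizes, which in high dimension is usually estimated by Monte Carlo sampling.

**Sampled residual losses.** Squaring an unbiased estimate of the residual adds its variance to the loss. This is the double-sampling problem of reinforcement learning [4]. Saleh et al. [5] derived the corresponding decomposition for PINNs and observed overly smooth solutions. Dupret, Gallon and Cheridito [1, Appendix C.1] use it as an argument for their frozen-target solver INEUS, which builds on [6]. They note that the variance term can move the PINN minimizer, and their experiments show the PINN error decreasing in the number $m$ of jump samples. These works do not determine where the minimizer moves, or whether it returns to the solution as $m\to\infty$.

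**Residuals and uniqueness.** A small residual implies a small error under compactness or stability assumptions [7, 8]. It need not do so when transitions leave the sampled region [9], and nonlocal equations are known to be very sensitive to exterior values [10]. Parabolic equations on $\mathbb R^d$ also have nonzero solutions with zero data, and the growth conditions that exclude them are a classical subject [11, 12, 13]. For nonlocal equations, see [14] and [15]; the scale $|x|\sqrt{\log|x|}$ that appears below was found in [14] for Gaussian kernels. We borrow contour integrals and quasi-analyticity from this theory. Non-uniqueness alone does not answer our question, because the variance term selects among the solutions and might select the right one.

**Contributions.** We ask how many jump samples a PINN needs. For linear PIDEs with Gaussian jumps, the answer depends on the collocation measure.

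- For Gaussian, box and other light-tailed measures, no number suffices. The variance term prefers a wrong solution, however small its weight (Theorem 3.1). This includes the linear benchmark equation of [1].
- For pure-jump equations in high dimension, we find the function that is learned instead. Dimension-independent smoothness bounds on the network do not help until $m$ is exponential in $d$ (Theorem 3.2).
- For a class of radial log-concave measures, an integral test decides whether the bias vanishes (Theorem 3.3). For sampling along paths, $m$ of order $\lambda T/\eta$ gives relative accuracy $\eta$ in every dimension, where $\lambda T$ is the expected number of jumps (Proposition 3.4).

All proofs are in the Appendix.

## 2 The sampled PINN loss

We consider, on $[0,T)\times\mathbb R^d$, the PIDE

$$
\mathcal A[u]:=\partial_tu+b\,x^\top\nabla_xu+\tfrac12\mathrm{Tr}[a\nabla_x^2u]-cu+\lambda(Pu-u)=0,\qquad u(T,\cdot)=\varphi, \tag{1}
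$$

where $Pu(t,x)=\mathbb E\,u(t,x+E)$ and $E\sim\nu=\mathcal N(0,\sigma^2I_d)$. Here $b\in\mathbb R$, $c\ge0$, $\lambda,\sigma>0$, and $a$ is positive semidefinite.

Let $\mathcal P$ be the space of smooth functions whose derivatives of every order grow at most polynomially, and assume $\varphi\in\mathcal P$. By *the* solution of (1) we mean the Feynman–Kac solution

$$
u(t,x)=e^{-c(T-t)}\,\mathbb E[\varphi(X_T)\mid X_t=x],
$$

where $X$ is the associated jump-diffusion. It belongs to $\mathcal P$.

Collocation points $(t,x)$ are drawn from a probability measure $\mu$ with finite moments of all orders. We write $\|\cdot\|$ for the norm of $L^2(\mu)$ and $\mu'$ for the law of the post-jump point $(t,x+E)$. Except in Proposition 3.4, $\mu=\mathrm{Unif}[0,T]\otimes\rho$, where $\rho$ has a density that is positive and continuous on an open set $O$ and zero elsewhere.

If $Pv$ is estimated from $m$ independent jumps, the expected squared residual is [1, 5]

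$$
J_m(v)=\|\mathcal A[v]\|^2+\frac{\lambda^2}{m}\mathcal V(v),\qquad \mathcal V(v)=\int\mathrm{Var}\big(v(t,x+E)\big)\,d\mu. \tag{2}
$$

We write $\mathcal V(\cdot,\cdot)$ for the associated bilinear form. Expanding $v(t,x+\cdot)$ in Hermite polynomials gives

$$
\mathcal V(v)=\sum_{\alpha\ne0}\frac{\sigma^{2|\alpha|}}{\alpha!}\|\partial_x^\alpha Pv\|^2,\qquad\text{and we have}\qquad \sigma^2\|\nabla_xPv\|^2\le\mathcal V(v)\le\|v\|^2_{L^2(\mu')}. \tag{3}
$$

As in [1, 16], the terminal condition is built into the model. The loss is minimized over

$$
\mathcal H=\{\varphi+(T-t)N:\ N\in\mathscr N\},\qquad \mathscr N\subseteq\mathcal P .
$$

We call $\mathscr N$ *universal* if it contains all tanh networks with one hidden layer.

Since $J_m(u)$ is of order $1/m$, we measure optimality on that scale. A function $v\in\mathcal H$ is an *$\varepsilon$-minimizer* of $J_m$ if

$$
J_m(v)\le\inf_{\mathcal H}J_m+\varepsilon/m .
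$$

The measure $\mu$ is *consistent* for $\varphi$ if $\|v_m-u\|\to0$ whenever $v_m$ is an $\varepsilon_m$-minimizer of $J_m$ and $\varepsilon_m\to0$.

Finally, let $\bar\mu=(1+|x|^2)\mu+\mu'$. A *null solution* is a smooth function $n$ on $[0,T]\times\mathbb R^d$ that satisfies $\mathcal A[n]=0$, vanishes for $t$ near $T$, and has its derivatives of order at most two in $L^2(\bar\mu)$. Set

$$
\mathcal V_*=\inf\{\mathcal V(u+n):\ n\text{ is a null solution}\}\le\mathcal V(u).
$$

**Lemma 2.1.** *If $\mathscr N$ is universal, then for all $m\geq 1$, every $\varepsilon$-minimizer $v$ of $J_m$ satisfies*

$$
m\|\mathcal A[v]\|^2+\lambda^2\mathcal V(v)\le\lambda^2\mathcal V_*+\varepsilon .
$$

The right-hand side does not depend on $m$. Additional jump samples therefore drive the residual to zero, but they do not weaken the preference for solutions of low variance.

## 3 Consistency analysis

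### 3.1 A bias that persists

Let $\Lambda(r)=\log\int e^{2r|x|}\rho(dx)$. We say that $\rho$ has *light tails* if

$$
\int_1^\infty\Lambda(\kappa r)\,r\,e^{-\sigma^2r^2/2}\,dr<\infty \tag{4}
$$

for some $\kappa>1$. When $b=0$, we also allow $\kappa=1$. Condition (4) holds for bounded supports, for Gaussians, and for $\rho\propto e^{-|x|^p}$ with $p>1$.

**Theorem 3.1.** *Let $\mathscr N$ be universal and let $\rho$ have light tails. Assume that $\varphi(x)=|x|^2$, or that $\partial_\omega\varphi\ge0$ and $\partial_\omega\varphi\not\equiv0$ for some unit vector $\omega$. Then $\mathcal V_*<\mathcal V(u)$. Moreover, there exist $\varepsilon,\delta>0$ and $m_0$ such that, for all $m\ge m_0$, every $\varepsilon$-minimizer $v$ of $J_m$ satisfies*

$$
\|v-u\|\ge\delta .
$$

The theorem holds for all $d\geq1$, all $\lambda,T>0$ and all diffusion matrices. The error is measured under the training distribution itself. The proof produces a null solution with $\mathcal V(u,n)\neq0$. Since this expression is linear in $\varphi$, the same conclusion holds for every terminal condition outside one hyperplane.

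### 3.2 The size of the bias in high dimension

In this subsection $a=0$ and $b=c=0$. We take $\rho=\rho_1^{\otimes d}$, where $\rho_1$ is a centered Gaussian or is uniform on a symmetric interval. The terminal condition is a fixed function of the first $d_0$ coordinates, and only $d$ and $m$ vary. With $\tau=T-t$,

$$
u=u^\circ+e^{-\lambda\tau}\sum_{j\ge1}\frac{(\lambda\tau)^j}{j!}P^j\varphi,\qquad u^\circ:=e^{-\lambda\tau}\varphi .
$$

Thus $u^\circ$ is the contribution of the paths without a jump. We compare functions up to a function of time, using

$$
\mathrm{dist}(v,v')=\sup_{t}\ \mathrm{Var}_\rho\big(v(t,\cdot)-v'(t,\cdot)\big)^{1/2}.
$$

Let $\mathscr N_{k,B}$ be the set of $N\in\mathcal P$ whose derivatives of order $0,\dots,k$ along unit vectors are bounded by $B$.

**Theorem 3.2.** *There are constants $C,c_1>0$, independent of $d$ and $m$, such that the following statements hold.*

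*(i) Let $\mathscr N$ be universal. There is a sequence $\eta_d\to0$ such that, for every $m\ge1$, every $\varepsilon$-minimizer $v$ of $J_m$ satisfies*

$$
\mathrm{dist}(v,u^\circ)\le C\sqrt\varepsilon+\eta_d .
$$

*(ii) Let $\varphi$ and all its derivatives be bounded, and fix $\eta>0$ and $k\geq0$. Let $\mathscr N=\mathscr N_{k,B}$ with $B$ large enough, independently of $d$. For all large $d$ and all $m\le e^{c_1d}$, every $\varepsilon$-minimizer satisfies*

$$
\mathrm{dist}(v,u^\circ)\le C\sqrt\varepsilon+\eta .
$$

*(iii) In the setting of (ii), let $\rho_1$ be Gaussian. There is $C_1$, independent of $d$, such that every $1$-minimizer satisfies $\|v-u\|\le\eta$ when $m\ge e^{C_1d}$.*

In cases (i) and (ii) the error is of order one. Indeed,

$$
\|v-u\|\ge\Big(\frac1T\int_0^T\mathrm{Var}_\rho(u-u^\circ)\,dt\Big)^{1/2}-\mathrm{dist}(v,u^\circ).
$$

The first term does not depend on $d$. It vanishes only if the analytic function $P\varphi$ is constant on $O$, that is, only if $\varphi$ is constant.

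The mechanism is geometric. Collocation points concentrate near one sphere, and post-jump points concentrate near a larger one. The variance term sees the outer sphere, while the equation is enforced there with exponentially small weight. The model can therefore flatten itself on the outer sphere almost for free. Part (ii) shows that this requires neither large values nor large derivatives.

### 3.3 Sampling measures that remove the bias

Let $\bar\Phi$ be the tail function of the standard normal distribution.

**Theorem 3.3.** *Let $b=0$ and let $\mathscr N$ be universal. Let $\rho\propto e^{-2W(|x|)}$, where $W\in C^1[0,\infty)$. Assume that on $(0,\infty)$ the derivative $W'$ is positive and nondecreasing, and that $W'(r)/r$ is nonincreasing. Then $\mu$ is consistent for every $\varphi\in\mathcal P$ if and only if*

$$
\int_0^\infty\bar\Phi\big(\sigma W'(r)\big)\,dr=\infty. \tag{5}
$$

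*If (5) fails, Theorem 3.1 applies.*

The criterion depends on the equation only through the jump size $\sigma$. It gives no rate. A rate is available if the collocation points follow the process, as they do in the Black–Scholes experiments of [1] for the diffusion part.

**Proposition 3.4.** *Let $\mathscr N$ be universal, let $X_0$ have finite moments of all orders, and let $\mu(dt,dx)=T^{-1}dt\,\mathbb P(X_t\in dx)$. Then every $\varepsilon$-minimizer $v$ of $J_m$ satisfies*

$$
\sup_{t\le T}\ \big\|(v-u)(t,X_t)\big\|_{L^2(\mathbb P)}\le\frac{2\lambda T}{m}\,\|\varphi(X_T)\|_{L^2(\mathbb P)}+T\sqrt{\varepsilon/m}.
$$

## 4 Examples

**Linear PIDE with quadratic terminal condition.** The first benchmark of [1] is (1) with $b=1$, $c=2$, $\lambda=0.25$, $\sigma^2=0.4$ and $\varphi=|x|^2$. If the collocation points are uniform on a cube, Theorem 3.1 shows that the sampled PINN is inconsistent, whatever the size of the cube. This does not contradict the improvement with $m$ reported in [1], where a network of fixed size is trained for a finite time with adaptive sampling. It does show that such an improvement does not follow from the factor $1/m$ in (2).

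**A linear payoff.** In the setting of Section 3.2, let $\varphi(x)=x_1$, so that $u=x_1$. In high dimension and for every $m$, the minimizers are close to $e^{-\lambda(T-t)}x_1$ plus a function of time. With one expected jump, the learned slope at $t=0$ is too small by about 63%.

**Radial sampling measures.** Let $b=0$. Among the densities $\rho\propto e^{-|x|^p}$ with $p\ge1$, only $p=1$ is consistent. For

$$
\rho\propto\exp\big(-\theta|x|\sqrt{\log(e+|x|)}\big),
$$

the integrand in (5) is of order $r^{-\sigma^2\theta^2/8}(\log r)^{-1/2}$. This measure is therefore consistent exactly when $\sigma\theta\le2\sqrt2$.

**The INEUS loss.** Evaluated at its own frozen target, the INEUS regression loss with scaling parameter $\xi$ equals $\xi^2J_1(v)$. Since $J_1\le mJ_m$, Lemma 2.1 and Theorem 3.1 give networks with arbitrarily small residual, error at least $\delta$, and a smaller INEUS loss than the true solution. With light-tailed sampling, these two diagnostics therefore do not certify accuracy. INEUS does not minimize $J_1$, and we make no claim about the limit of its iterates.

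## 5 Conclusions, limitations and future work

We have shown that the variance term in a sampled PINN loss acts as a selection principle, whose effect can survive as $m\to\infty$. With the usual collocation measures it selects a wrong solution. For pure-jump equations in high dimension, it removes the entire contribution of paths with a jump. Heavier tails restore consistency, and sampling along paths gives a dimension-free rate.

Our results concern near-global minimizers of the population loss under a fixed sampling measure. They do not describe a particular optimizer, and we report no experiments. The analysis is restricted to linear equations with Gaussian jumps, and the high-dimensional limit is proved only without drift and diffusion. Nonlinear equations and residual-adaptive sampling remain open.

## A Proof of theoretical results

The letter $C$ denotes constants that may change from line to line. We write $\tau=T-t$.

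### A.1 Proof of Lemma 2.1

We use the following result [17, Theorem 4]. For every finite measure $\pi$ on $\mathbb R^{d+1}$, tanh networks with one hidden layer are dense, for the norm $\sum_{|\alpha|\le2}\|\partial^\alpha\cdot\|_{L^2(\pi)}$, among the $C^2$ functions of finite norm.

Let $n$ be a null solution. The function $N=(u+n-\varphi)/\tau$ is smooth on $[0,T]\times\mathbb R^d$ and extends to a $C^2$ function on $\mathbb R^{d+1}$. Its norm is finite for $\pi=\bar\mu$, because $(u-\varphi)/\tau\in\mathcal P$ and $n$ vanishes near $T$.

Both $\|Pf\|^2$ and $\mathcal V(f)$ are at most $\|f\|^2_{L^2(\mu')}$. Hence $J_m(\varphi+\tau N)$ is continuous in $N$ for this norm, and

$$
\inf_{\mathcal H}J_m\le J_m(u+n)=\lambda^2\mathcal V(u+n)/m .
$$

Taking the infimum over $n$ proves the lemma. ∎

### A.2 Proof of Theorem 3.1

If $\varphi=|x|^2$, let $\omega$ be any unit vector. Fix $t_0\in(0,T)$ with $e^{2|b|t_0}\le\min(3,\kappa^2)$, and put $\beta(s)=e^{bs}/\min(1,e^{bt_0})$. On $[0,t_0]$ we have $\beta'=b\beta$ and $1\le\beta^2\le\min(3,\kappa^2)$.

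**Step 1: Exponential solutions.** Let

$$
\Omega=\{w\in\mathbb C:\ \mathrm{Re}\,w>1,\ |\mathrm{Im}\,w|<\pi/2\},
$$

and let $\Gamma$ be its positively oriented boundary. For $\mathrm{Re}\,w>0$, write $y=e^{\mathrm{Re}\,w}$ and $\zeta=\sqrt{2w}/\sigma$, and define

$$
K_w(s,x)=\exp\Big(\beta(s)\zeta\,\omega^\top x+\int_0^s\big[\tfrac12\omega^\top a\omega\,\beta(r)^2\zeta^2+\lambda e^{\beta(r)^2w}-\lambda-c\big]dr\Big).
$$

Direct differentiation shows that $(t,x)\mapsto K_w(t_0-t,x)$ is annihilated by $\mathcal A$ for $t\in[0,t_0]$.

On the horizontal parts of $\Gamma$, the number $|\mathrm{Im}(\beta^2w)|$ lies in $[\pi/2,3\pi/2]$. Therefore $\mathrm{Re}\,e^{\beta^2w}\le0$ there. Derivatives of $K_w$ only add polynomial factors in $x$, $\zeta$ and $e^{\beta^2w}$, and $|x|^j\le j!\,|\zeta|^je^{|x|/|\zeta|}$.

Choose $C_0$ so large that

$$
R(y):=\kappa\sqrt{2(\log y+C_0)}/\sigma\ \ge\ \kappa|\zeta|+1/|\zeta|\qquad\text{on }\overline\Omega .
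$$

Then, for each derivative $\partial$ of any order in $(s,x)$,

$$
(1+|x|)\,|\partial K_w(s,x)|\le Cy^Ce^{R(y)|x|}. \tag{6}
$$

This holds for $w\in\Gamma$ and $s\in[0,t_0]$. It also holds for $w\in\overline\Omega$ when $s=0$.

Let $h(y)=\Lambda(R(y))$, which is continuous, nonnegative and nondecreasing on $[1,\infty)$. Since $\mathbb Ee^{2R|E|}\le Ce^{4\sigma^2R^2}$, estimate (6) gives

$$
\|\partial K_w(t_0-\cdot,\cdot)\mathbf 1_{\{t\le t_0\}}\|_{L^2(\bar\mu)}\le Cy^Ce^{h(y)},\qquad w\in\Gamma. \tag{7}
$$

The substitution $r=R(y)/\kappa$ turns (4) into $\int_1^\infty h(y)y^{-2}dy<\infty$.

**Step 2: A multiplier.** We use the canonical product familiar from the theory of quasi-analytic classes. Choose numbers $y_j\ge1$ such that

$$
\#\{j:y_j\le y\}=\lfloor h(ey)\rfloor+1\qquad\text{for }y\ge1 .
$$

Then $\sum_j1/y_j<\infty$. The function

$$
G(w)=\exp(-e^{w/2})\prod_j(1+e^w/y_j)^{-1}
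$$

is holomorphic for $|\mathrm{Im}\,w|<\pi$. On $\overline\Omega$ we have $|1+e^w/y_j|\ge\max(1,y/y_j)$, and at least $h(y)$ indices satisfy $y_j\le y/e$. Hence

$$
|G(w)|\le e^{-\sqrt{y/2}-h(y)}\ \text{ on }\overline\Omega,\qquad \log G(w)=-o(e^w)\ \text{ for real }w\to\infty. \tag{8}
$$

The second statement follows from $y^{-1}\sum_j\log(1+y/y_j)\to0$, by dominated convergence.

**Step 3: Null solutions.** For $w_0\notin\overline\Omega$, define

$$
n_{w_0}(t,x)=\int_\Gamma\frac{G(w)K_w(t_0-t,x)}{w-w_0}\,dw\quad\text{for }t\le t_0,\qquad n_{w_0}(t,x)=0\quad\text{for }t>t_0 .
$$

By (6) and (8), we may differentiate and apply $P$ under the integral. At $t=t_0$, the integrand of each derivative is holomorphic in $\Omega$ and decays faster than any power of $y$. All derivatives therefore vanish at $t_0$ by Cauchy's theorem.

So $n_{w_0}$ is smooth and $\mathcal A[n_{w_0}]=0$. By (7), (8) and Minkowski's inequality, its derivatives lie in $L^2(\bar\mu)$. Its real and imaginary parts are null solutions.

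**Step 4: The true solution is not selected.** By Fubini's theorem,

$$
\mathcal V(u,n_{w_0})=\int_\Gamma\frac{G(w)\Xi(w)}{w-w_0}\,dw,
$$

where

$$
\Xi(w)=\frac1T\int_0^{t_0}\!\!\int\mathrm{Cov}\big(u(t_0-s,x+E),K_w(s,x+E)\big)\,\rho(dx)\,ds .
$$

The function $\Xi$ is holomorphic for $\mathrm{Re}\,w>0$, because $\Lambda$ is finite everywhere. By (7) and (8), $G\Xi$ is integrable on $\Gamma$.

Suppose that $\mathcal V(u,n_{w_0})=0$ for all $w_0\notin\overline\Omega$. Continued analytically across the vertical side of $\Gamma$, the exterior Cauchy integral becomes the interior one minus $2\pi i\,G\Xi$. Hence

$$
2\pi i\,G(w_1)\Xi(w_1)=\int_\Gamma\frac{G(w)\Xi(w)}{w-w_1}\,dw,\qquad w_1\in\Omega .
$$

In particular, $G\Xi$ is bounded on the real half-line $[2,\infty)$. We show that this is impossible.

For real $r$, a Gaussian change of measure gives

$$
\mathrm{Cov}\big(u(t,x+E),e^{r\omega^\top(x+E)}\big)=e^{r\omega^\top x+\sigma^2r^2/2}\big[Pu(t,x+\sigma^2r\omega)-Pu(t,x)\big]. \tag{9}
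$$

We claim that the $\rho$-integral of (9) is at least $C^{-1}e^{-Cr}$ for all large $r$, uniformly in $t$.

- In the monotone case, the Feynman–Kac formula shows that $\partial_\omega u(t,\cdot)$ is nonnegative and not identically zero. Thus $\partial_\omega Pu>0$ everywhere, and the bracket in (9) is positive and increasing in $r>0$. Restricting the integral to a ball of positive $\rho$-measure proves the claim.
- In the quadratic case, the bracket equals $e^{(2b-c)\tau}\sigma^2r(2\omega^\top x+\sigma^2r)$. The functions $\omega^\top x$ and $e^{r\omega^\top x}$ are positively correlated under $\rho$. Also, $\int e^{r\omega^\top x}d\rho\ge e^{-Cr}$ by Jensen's inequality. The claim follows.

For real $w$, the time integral in the exponent of $K_w$ is at least $s(\lambda e^w-\lambda-c)$. Apply the claim with $r=\beta(s)\zeta=\mathcal O(\sqrt w)$ and keep only $s\ge t_0/2$. For large $w$, this gives

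$$
\Xi(w)\ge C^{-1}\exp\big(\lambda t_0e^w/2-C\sqrt w\big).
$$

By (8), $G(w)\Xi(w)\to\infty$, a contradiction.

So some real null solution $n$ has $\mathcal V(u,n)\ne0$. Adding a small multiple of $n$ with the appropriate sign to $u$ gives $\mathcal V_*<\mathcal V(u)$.

**Step 5: The error is visible under $\mu$.** Put $\varepsilon=\lambda^2(\mathcal V(u)-\mathcal V_*)/2$. If the second assertion of the theorem fails, there are $m_j\to\infty$ and $\varepsilon$-minimizers $v_j$ of $J_{m_j}$ with $\|v_j-u\|\to0$. By Lemma 2.1,

$$
\|\mathcal A[v_j]\|\to0,\qquad \mathcal V(v_j)\le\mathcal V(u)-\varepsilon/\lambda^2. \tag{10}
$$

The density of $\rho$ is locally bounded below on $O$, and $\mathcal A-\lambda P$ is a differential operator. Consequently, $Pv_j\to Pu$ in the sense of distributions on $(0,T)\times O$.

For each $\alpha\neq0$, the sequence $\partial_x^\alpha Pv_j$ is bounded in $L^2(\mu)$ by (3) and (10). It therefore converges weakly in $L^2(\mu)$ to $\partial_x^\alpha Pu$. Weak lower semicontinuity of the norm and Fatou's lemma, applied to (3), give $\liminf_j\mathcal V(v_j)\ge\mathcal V(u)$. This contradicts (10). ∎

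### A.3 Proof of Theorem 3.2

We use $\tau$ as the time variable. Every $v\in\mathcal H$ satisfies $\partial_\tau v=\lambda Pv-\lambda v-\mathcal A[v]$, and so

$$
v(\tau)-u^\circ(\tau)=\int_0^\tau e^{-\lambda(\tau-r)}\big(\lambda Pv-\mathcal A[v]\big)(r)\,dr .
$$

The Poincaré inequality tensorizes, so $\mathrm{Var}_\rho f\le C_P\int|\nabla f|^2d\rho$ with $C_P$ independent of $d$. Together with (3), this gives

$$
\mathrm{dist}(v,u^\circ)\le T\Big(\frac{\lambda\sqrt{C_P}}{\sigma}\mathcal V(v)^{1/2}+\|\mathcal A[v]\|\Big)\le C\sqrt{mJ_m(v)}. \tag{11}
$$

Let $s^2$ be the variance of $\rho_1$.

**Proof of (i).** By (11) and Lemma 2.1, it suffices to prove that $\mathcal V_*\to0$ as $d\to\infty$.

The map $\varphi\mapsto\mathcal V_*^{1/2}$ is a seminorm. By (3) and Jensen's inequality, it is bounded by $\|\varphi\|_{L^2(\pi)}$ for a probability measure $\pi$ on $\mathbb R^{d_0}$ that does not depend on $d$. Trigonometric polynomials are dense in $L^2(\pi)$. Taking real and imaginary parts at the end, we may therefore assume that $\varphi(x)=e^{ik^\top x}$, with $k$ supported on the first $d_0$ coordinates. Then

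$$
\lambda P\varphi=\ell\varphi,\qquad u=e^{(\ell-\lambda)\tau}\varphi,\qquad \ell:=\lambda e^{-\sigma^2|k|^2/2}.
$$

Let $d'=d-d_0$ and $S=s^2+\sigma^2$. For $\mathrm{Re}\,z\ge1$, define

$$
\zeta^2=\frac{2\,\mathrm{Log}(z/\ell)}{d'\sigma^2},\qquad h_z(x)=\prod_{i>d_0}e^{-S\zeta^2/2}\cosh(\zeta x_i).
$$

This function is even in $\zeta$, and hence holomorphic in $z$. It satisfies $Ph_z=(z/\ell)h_z$, so $e^{(z-\lambda)\tau}\varphi h_z$ is annihilated by $\mathcal A$.

Under $\rho*\nu$, the coordinates are independent, symmetric and sub-Gaussian, with variance $S$. Since $|\cosh(\zeta x_i)|^2\le\cosh(2|\zeta|x_i)$,

$$
\|h_z\|_{L^2(\rho*\nu)}\le e^{Cd'|\zeta|^2}\le C|z|^C\qquad\text{uniformly in }d. \tag{12}
$$

For fixed $z$, each factor of $h_z$ has mean $1+\mathcal O(|\zeta|^4)=1+\mathcal O(d^{-2})$. The same is true of its squared modulus. Therefore

$$
\|h_z-1\|_{L^2(\rho*\nu)}\to0\qquad\text{as }d\to\infty. \tag{13}
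$$

Fix $\delta\in(0,T)$. Choose $g\in C_c^\infty((\delta/2,\infty))$ with $-e^{\ell\tau}\le g\le0$, and with $g=-e^{\ell\tau}$ on $[\delta,T]$. Its Laplace transform satisfies $|\hat g(z)|\le C_j|z|^{-j}e^{-\delta\,\mathrm{Re}\,z/2}$ for every $j$ and $\mathrm{Re}\,z\geq1$. Set

$$
n(\tau,x)=\varphi(x)e^{-\lambda\tau}\frac1{2\pi i}\int_{\mathrm{Re}\,z=1}\hat g(z)e^{z\tau}h_z(x)\,dz .
$$

For fixed $d$, all derivatives of $h_z$ grow at most polynomially in $|z|$, both locally uniformly in $x$ and in $L^2(\bar\mu)$. Closing the contour to the right shows that $n=0$ for $\tau\le\delta/2$. Thus $n$ is a complex null solution.

By (12), (13), dominated convergence and Laplace inversion,

$$
\big\|u+n-\varphi e^{-\lambda\tau}(e^{\ell\tau}+g)\big\|_{L^2(\mu')}\to0 .
$$

The function $\varphi e^{-\lambda\tau}(e^{\ell\tau}+g)$ has modulus at most $1$ and vanishes on $\delta\le\tau\le T$. By (3), $\limsup_d\mathcal V_*\le\delta/T$. Since $\delta$ is arbitrary, (i) follows.

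**Proof of (ii).** Fix $\delta\in(0,T)$ and choose two smooth functions with values in $[0,1]$:

- $g$, with $g(0)=1$ and $g=0$ on $[\delta,\infty)$;
- $\chi$, equal to $1$ below $s^2+\sigma^2/3$ and to $0$ above $s^2+2\sigma^2/3$.

Define

$$
v_0=e^{-\lambda\tau}\varphi+\lambda\Big(\int_0^\tau e^{-\lambda(\tau-r)}g(r)\,dr\Big)P\varphi,\qquad
\bar v=\chi\Big(\frac{|x|^2}d\Big)v_0+\Big(1-\chi\Big(\frac{|x|^2}d\Big)\Big)g(\tau)\varphi .
$$

We have $\bar v=\varphi$ at $\tau=0$. Since $|x|\le C\sqrt d$ wherever $\chi(|x|^2/d)\neq0$, the directional derivatives of this cutoff are bounded uniformly in $d$. Hence $\bar v\in\mathcal H$ for all $B$ above a threshold that does not depend on $d$.

Consider the event on which $\chi(|x|^2/d)=1$ and $\chi(|x+E|^2/d)=0$, where $x\sim\rho$. By Bernstein's inequality, its complement has probability at most $Ce^{-2c_1d}$, with $c_1$ depending only on $\rho_1$ and $\sigma$. On this event, the single-jump residual is

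$$
-\partial_\tau\bar v(x)+\lambda\big(\bar v(x+E)-\bar v(x)\big)=\lambda g(\tau)\big(\varphi(x+E)-P\varphi(x)\big).
$$

Both sides are bounded everywhere by a constant $C_\delta$, and the right-hand side has mean zero in $E$. Therefore $\|\mathcal A[\bar v]\|^2\le C_\delta e^{-2c_1d}$.

On the same event, $\bar v(x+E)=g(\tau)\varphi(x+E)$. So (3) gives $\mathcal V(\bar v)\le\|\varphi\|_\infty^2\delta/T+C_\delta e^{-2c_1d}$. For $m\le e^{c_1d}$, we obtain

$$
m\inf_{\mathcal H}J_m\le\lambda^2\|\varphi\|_\infty^2\,\delta/T+C_\delta e^{-c_1d}.
$$

Choose $\delta$ small, then $d$ large, and apply (11).

**Proof of (iii).** For large $B$ we have $u\in\mathcal H$. If $v$ is a $1$-minimizer, then $f=v-u$ satisfies

$$
\|\mathcal A[f]\|^2\le(\lambda^2\|\varphi\|_\infty^2+1)/m,\qquad \|f\|_\infty\le TB+2\|\varphi\|_\infty .
$$

Start $X$ at time $t$ with law $\rho$, and stop it when it leaves the ball of radius $L\sqrt d$. By Doob's inequality, it leaves by time $T$ with probability at most $(s^2+\lambda T\sigma^2)/L^2$.

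At each time, the law of the unstopped process is a mixture of centered Gaussians with variances at least $s^2$. On the ball, its density is therefore at most $e^{L^2d/(2s^2)}\rho$. Dynkin's formula and the Cauchy–Schwarz inequality give

$$
\int f(t,x)^2\rho(dx)\le2\|f\|_\infty^2\,\frac{s^2+\lambda T\sigma^2}{L^2}+2T^2e^{L^2d/(2s^2)}\|\mathcal A[f]\|^2 .
$$

Choose $L$ large and then $C_1$ large. ∎

### A.4 Proof of Theorem 3.3

Let $r(\zeta)=\sup\{r\geq0:W'(r)\le\zeta\}\in[0,\infty]$, with $\sup\emptyset=0$. By Fubini's theorem, the integral in (5) is a positive multiple of

$$
I=\int_0^\infty r(\zeta)e^{-\sigma^2\zeta^2/2}\,d\zeta .
$$

**Necessity.** Suppose that $I<\infty$, and let

$$
W^*(\zeta)=\sup_{r\geq0}\big(\zeta r-W(r)+W(0)\big)=\int_0^\zeta r(\zeta')\,d\zeta' .
$$

Then $\int_0^\infty W^*(\zeta)\sigma^2\zeta e^{-\sigma^2\zeta^2/2}d\zeta=I$. Since $\int e^{-2|x|/\zeta}dx=C\zeta^d$,

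$$
\Lambda(\zeta)\le C+d\log\zeta+2W^*(\zeta+1/\zeta).
$$

For $\zeta\ge2$, the substitution $\zeta\mapsto\zeta+1/\zeta$ changes $\zeta e^{-\sigma^2\zeta^2/2}d\zeta$ by a bounded factor. Hence (4) holds with $\kappa=1$, and Theorem 3.1 applies.

**Sufficiency.** Suppose that $I=\infty$. Then $W'(r)/r\to0$, since otherwise the integral in (5) would converge. Let $\gamma_j$ be the density of $\mathcal N(0,j\sigma^2I_d)$, and put $\|g\|_*^2=\int g^2/\rho\,dx$. The operator $\mathcal L=\mathcal A-\partial_t$ is symmetric with respect to Lebesgue measure, because $b=0$.

**Step 1: Gaussian densities.** For $j\geq1$, define the nondecreasing sequences

$$
r_j=\inf\Big\{r>0:\frac{W'(r)}r\le\frac1{(j+1)\sigma^2}\Big\},\qquad\zeta_j=W'(r_j),\qquad B_j=e^{\sigma^2\zeta_j^2/2}.
$$

The function $W(r)-r^2/(2(j+1)\sigma^2)$ is maximal at $r_j=(j+1)\sigma^2\zeta_j$. By convexity, its value there is at most $W(0)+(j+1)\sigma^2\zeta_j^2/2$. Hence

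$$
\|\gamma_j\|_*^2\le CB_j^{2(j+1)}j^{-d}\int e^{-|x|^2/(j(j+1)\sigma^2)}dx\le CB_j^{2(j+1)}. \tag{14}
$$

If $(j+1)\sigma^2\zeta\le r<r(\zeta)$, then $r_j\le r$, and so $\zeta_j\le\zeta$. Thus $\#\{j:\zeta_j\le\zeta\}\ge r(\zeta)/(\sigma^2\zeta)-2$, which gives

$$
\sum_j\frac1{B_j}=\int_0^\infty\#\{j:\zeta_j\le\zeta\}\,\sigma^2\zeta e^{-\sigma^2\zeta^2/2}d\zeta\ge I-2=\infty. \tag{15}
$$

**Step 2: Iterates of the generator.** Fix a derivative $\phi=\partial^{\alpha_0}\gamma_1$. Cramér's inequality for Hermite polynomials [18, 22.14.17] states that

$$
|\partial^\alpha\gamma_1|\le C\sigma^{-|\alpha|}\sqrt{\alpha!}\,\gamma_2\qquad\text{for all }\alpha .
$$

For $k\geq1$, the function $\mathcal L^k\phi$ is a linear combination of terms $P^j\partial^{\alpha}\phi$ with $|\alpha|/2+j\le k$. The absolute values of the coefficients sum to at most $C^k$, and each term is bounded by $C^kk^{|\alpha|/2}\gamma_{j+2}$. By (14),

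$$
\|\mathcal L^k\phi\|_*\le C^k\max(k,B_{k+2})^{k+3}. \tag{16}
$$

**Step 3: An a priori estimate.** We claim that every $f\in\mathcal P$ with $f(T,\cdot)=0$ satisfies

$$
\|f\|\le C\|f\|_{L^2(\mu')}\le C\big(\mathcal V(f)^{1/2}+\|\mathcal A[f]\|\big). \tag{17}
$$

For $|x|\ge1$, we have $\rho\ge\rho(x)$ on the unit ball centered at $x-x/|x|$. Together with continuity and positivity on $|x|\le1$, this gives $\rho\le C\rho*\nu$. The first inequality follows.

For the second, let $\bar f(t)=\int Pf(t,\cdot)\,d\rho$. Every log-concave probability measure satisfies a Poincaré inequality [19]. So, by (3),

$$
\|f-\bar f\|^2_{L^2(\mu')}=\mathcal V(f)+\|Pf-\bar f\|^2\le C\mathcal V(f).
$$

Let $F(t)=\int f(t,\cdot)\gamma_1\,dx$. Since $\int(\mathcal L+c)\gamma_1\,dx=0$,

$$
F'=cF+\int\mathcal A[f]\gamma_1\,dx-\int(f-\bar f)(\mathcal L+c)\gamma_1\,dx,\qquad F(T)=0 .
$$

By (14), (16) and Gronwall's inequality, $\sup|F|\le C(\|\mathcal A[f]\|+\|f-\bar f\|)$. Finally, $\bar f=F-\int(f-\bar f)\gamma_1\,dx$. This proves (17).

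**Step 4: Convergence.** Let $v_m$ be $\varepsilon_m$-minimizers with $\varepsilon_m\to0$, and put $f_m=v_m-u$. Lemma 2.1 gives

$$
\|\mathcal A[f_m]\|\to0,\qquad \limsup_m\mathcal V(v_m)\le\mathcal V(u).
$$

By (17), the sequence $f_m$ is bounded in $L^2(\mu')$. Let $f$ be a weak limit point in $L^2(\mu')$, and hence also in $L^2(\mu)$. Integration by parts gives

$$
\int f_m(t,\cdot)\mathcal L^k\phi\,dx=\int_t^T\!\!\int\big(f_m\mathcal L^{k+1}\phi-\mathcal A[f_m]\mathcal L^k\phi\big)\,dx\,dt' .
$$

Passing to the limit, the functions $F_k(t)=\int f(t,\cdot)\mathcal L^k\phi\,dx$ satisfy $F_k(t)=\int_t^TF_{k+1}$ almost everywhere. So $F_0$ has a smooth version whose derivatives all vanish at $T$. By (16),

$$
\sup|F_0^{(k)}|\le C^{k+1}A_k^{k+4},\qquad A_k=\max(k+1,B_{k+3}).
$$

Cauchy condensation and (15) show that $\sum_k1/A_k=\infty$. Indices with $A_k>2^k$ contribute a finite amount to this sum, and the remaining ones satisfy $A_k^{4/k}\le16$. Therefore $\sum_kA_k^{-(k+4)/k}=\infty$.

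The Denjoy–Carleman theorem [20, Theorem 1.3.8] states that a smooth function on an interval vanishes identically if all its derivatives vanish at one point and $|F^{(k)}|\le C^{k+1}M_k$ with $\sum_kM_k^{-1/k}=\infty$. Hence $F_0=0$.

Since $\alpha_0$ was arbitrary and $\gamma_1\le C\rho$, for almost every $t$ the function $f(t,\cdot)$ lies in $L^2(\gamma_1)$ and is orthogonal to all Hermite polynomials. Thus $f=0$, and $f_m\to0$ weakly in $L^2(\mu')$.

It follows that $\mathcal V(u,f_m)\to0$, and so

$$
\limsup_m\mathcal V(f_m)=\limsup_m\big(\mathcal V(v_m)-\mathcal V(u)-2\mathcal V(u,f_m)\big)\le0 .
$$

By (17), $\|f_m\|\to0$. ∎

### A.5 Proof of Proposition 3.4

For $f\in\mathcal P$, Itô's formula applied to $f^2$ gives

$$
\mathbb Ef(T,X_T)^2\ge2\int_0^T\mathbb E\big[(f\,\mathcal A[f])(t,X_t)\big]dt+\lambda T\,\mathcal V(f). \tag{18}
$$

Here we dropped the nonnegative initial, discount and diffusion terms, and bounded the mean squared jump from below by its variance. Taking $f=u$ yields $\lambda T\,\mathcal V(u)\le M^2$, where $M=\|\varphi(X_T)\|_{L^2(\mathbb P)}$.

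Now let $f=v-u$ and $q(t)=\|\mathcal A[f](t,X_t)\|_{L^2(\mathbb P)}$. By the Feynman–Kac formula,

$$
\|f(t,X_t)\|_{L^2(\mathbb P)}\le\int_t^Tq\le T\|\mathcal A[f]\|. \tag{19}
$$

Inserting the first bound into (18) gives

$$
\lambda T\,\mathcal V(f)\le\Big(\int_0^Tq\Big)^2\le T^2\|\mathcal A[f]\|^2 .
$$

Lemma 2.1 implies $J_m(v)\le J_m(u)+\varepsilon/m$. Therefore

$$
\|\mathcal A[f]\|^2\le\frac{2\lambda^2}m\sqrt{\mathcal V(u)\mathcal V(f)}+\frac\varepsilon m\le\frac{2\lambda M}m\|\mathcal A[f]\|+\frac\varepsilon m .
$$

Thus $\|\mathcal A[f]\|\le2\lambda M/m+\sqrt{\varepsilon/m}$, and (19) completes the proof. ∎
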